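\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the law of large numbers\\ for pre-averaged fractional processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the law of large numbers of Chen, Cheng, Chong, Gentine, Jia, Monier and Shen for pre-averaged functionals of a fractional process observed with noise. For exponential test functions, the result follows from a covariance computation with an exponential martingale, and Weierstrass approximation gives the general case. The argument needs no truncation of the fractional kernel, no discretization of the volatility and no central limit theorem. It also applies to continuous test functions, piecewise smooth weights and volatility processes without any continuity.
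\end{abstract}

\section{Introduction}

According to \emph{Kolmogorov's $2/3$-law}, the mean squared velocity difference between two points of a turbulent flow is proportional, over a range of scales, to the power $2/3$ of their distance (see \cite[Chapter~6]{Frisch95}). Testing this prediction on a time series amounts to measuring the roughness of a signal. The relevant information lies in the small increments, which are also the ones most distorted by instrument noise.

A mathematical model for this situation was studied by Chen et al.\ \cite{Chen22}. For a \emph{roughness parameter} $H\in(0,1)$, the signal is
\begin{equation}\label{eq:X}
X_t=X_0+\int_0^t a_s\,ds+\int_0^t h(t-s)\sigma_s\,dB_s,
\end{equation}
where $B$ is a Brownian motion, the drift $a$ and the volatility $\sigma$ are random, and
\[
h(x)=K_H^{-1}x^{H-\frac12}\mathbf 1_{\{x>0\}},\qquad K_H=\frac{\Gamma(H+\frac12)}{\sqrt{\Gamma(2H+1)\sin(\pi H)}}.
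\]
Kolmogorov's law predicts $H=\frac13$. What is observed, on a grid of mesh $1/n$, is
\begin{equation}\label{eq:Y}
Y_t=X_t+\rho_tZ_t,
\end{equation}
with a white noise $Z$ and a random noise level $\rho$.

For noise-free data, limit theorems for variations of such processes can be found in \cite{BNCP11,CHPP13}. For noisy data and $H=\frac12$, the pre-averaging method was developed in \cite{JLMPV09,JPV10,PV09}, while \cite{GH07,Szymanski22} estimate $H$ at the optimal rate when the coefficients are constant. The main theorem of \cite{Chen22} is a law of large numbers for pre-averaged functionals in the general model \eqref{eq:X}--\eqref{eq:Y}. Its proof, the only one we know of, goes through ten auxiliary results. The stochastic integrals are cut off at a distance $\epsilon$ in the past, the volatility is frozen there, and the summands are centered at their conditional expectations. These are evaluated by undoing the cut-off and applying a central limit theorem. It then remains to handle a Riemann sum and a double sum of fractional autocovariances, and to let $\epsilon\to0$.

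In this paper, we replace these steps by one observation. Up to a small error, the normalized pre-averaged increment at time $t$ is the terminal value $U_t$ of a martingale, with some predictable quadratic variation $Q_t$. Hence $M_t=\exp(\ii uU_t+\frac12u^2Q_t)$ has expectation close to $1$, however the volatility depends on $B$. For $s\ne t$, the two martingales are almost orthogonal, so the same is true of $M_sM_t^*$, where the star denotes complex conjugation. Consequently,
\[
\E[(M_s-1)(M_t-1)^*]\longrightarrow 1-1-1+1=0.
\]
Thus time averages of $M$ converge to $1$, which gives the theorem for exponential test functions. No conditional law of the signal has to be identified, so there is nothing to cut off or to freeze.

The ingredients have precedents. Viewing normalized increments as random variables on the time interval goes back to Wschebor \cite{W92} and Aza\"is and Wschebor \cite{AW96}, and their empirical characteristic function underlies the realized Laplace transform of Todorov and Tauchen \cite{TT12}. Compensating a complex exponential so that it has mean one is a classical route to martingale central limit theorems \cite[Chapter~VIII]{JS03}, including almost sure versions \cite{CM00}. Lemma~\ref{lem:kernel} is a discrete analog of the representation of wavelet coefficients of fractional motions as stochastic integrals \cite{DA00}. The summation by parts, the moment bounds and the variance bound for squared noise increments are standard and also appear in \cite{Chen22}; we use no result of that paper.

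Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof} contains its proof.

\section{Main result}\label{sec:main}

Let $(\Omega,\calf',\P)$ be a probability space, $\calf\subseteq\calf'$ a $\sigma$-field and $(\calf_t)_{t\ge0}$ a filtration contained in $\calf$.

\begin{Assumption}\label{ass:A}
In \eqref{eq:X} and \eqref{eq:Y}, $B$ is a standard $(\calf_t)$-Brownian motion and $X_0$ is $\calf_0$-measurable. The processes $a$, $\sigma$ and $\rho$ are measurable, adapted and locally bounded, and $\rho$ is continuous in probability. The variables $Z_t$, $t\ge0$, are mutually independent and jointly independent of $\calf$, with $\E[Z_t]=0$, $\E[Z_t^2]=1$ and $\sup_t\E[|Z_t|^p]<\infty$ for all $p>0$.
\end{Assumption}

Fix a weight function $g:[0,1]\to\R$ and integers $k_n\sim n^\kappa/\theta$. With $g^n_j=g(j/k_n)$, $\Delta g^n_j=g^n_j-g^n_{j-1}$ and $\Delta^n_iY=Y_{i/n}-Y_{(i-1)/n}$, let
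\[
\overline Y(g)^n_i=\sum_{j=1}^{k_n-1}g^n_j\,\Delta^n_{i+j-1}Y,\qquad
\widehat Y(g)^n_i=\sum_{j=1}^{k_n}(\Delta g^n_j)^2(\Delta^n_{i+j-1}Y)^2 .
\]
The variation functional associated with a test function $f$ on $\R^2$ is
\[
V(g)^{n,f}_T(Y)=\frac1n\sum_{i=1}^{\lfloor nT\rfloor}
f\bigg(\frac{\overline Y(g)^n_i}{(k_n/n)^H},\frac{\widehat Y(g)^n_i}{(k_n/n)^{2H}}\bigg).
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:A} hold, let $g$ be continuous and piecewise $C^1$ with $g(0)=g(1)=0$, and let $f:\R^2\to\R$ be continuous and of at most polynomial growth. If $T,\theta>0$ and $\kappa\in[\frac{2H}{2H+1},1)$, then
\begin{equation}\label{eq:LLN}
V(g)^{n,f}_T(Y)\overset{\P}{\longrightarrow}
V(g)^f_T(Y)=\int_0^T\mu_f\bigg(\sigma_t^2\eta(g),\ \Theta^{2H+1}\rho_t^2\int_0^1g'(r)^2\,dr\bigg)dt .
\end{equation}
Here $\mu_f(v_1,v_2)=\E[f(\sqrt{v_1}N_1+\sqrt{v_2}N_2,2v_2)]$ for independent standard normal $N_1$ and $N_2$, and
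\begin{equation}\label{eq:eta}
\Theta=\begin{cases}\theta&\text{if }\kappa=\frac{2H}{2H+1},\\0&\text{otherwise,}\end{cases}
\qquad
\eta(g)=-\frac12\int_0^1\!\!\int_0^1g'(x)g'(y)|x-y|^{2H}\,dx\,dy .
\end{equation}
\end{theorem}

\begin{remark}
This contains \cite[Theorem~2.1]{Chen22}, which assumes in addition that $f$ and $g$ are $C^2$, that the derivatives of $f$ grow polynomially, and that $a$ and $\sigma$ are continuous in probability. (Measurability of the coefficients, needed for the integrals to exist, is implicit there.) We have corrected two misprints in the arXiv statement, which omits the time index of $\rho$ in \eqref{eq:LLN} and the minus sign in \eqref{eq:eta}. Without that sign, the variance $\eta(g)$ would equal $-\int_0^1g(x)^2dx$ for $H=\frac12$. The last display of the proof in \cite{Chen22} agrees with \eqref{eq:eta}.
\end{remark}

\begin{remark}
The estimator of $H$ in \cite{Chen22} is obtained from $f(x,y)=x^2$. On the event where the limit in \eqref{eq:LLN} is positive, the theorem gives
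\[
\sum_{i=1}^{\lfloor nT/2\rfloor}\big(\overline Y(g)^{n/2}_i\big)^2\Big/\sum_{i=1}^{\lfloor nT\rfloor}\big(\overline Y(g)^n_i\big)^2\overset{\P}{\longrightarrow}2^{2H(1-\kappa)-1}
\]
along even $n$, and one solves for $H$. Theorem~\ref{thm:main} also covers the weight $g(x)=2\min(x,1-x)$, which is used in the simulations of \cite{Chen22} but is not $C^2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We abbreviate $k=k_n$, $\delta=k/n$ and $\gamma=\Theta^{2H+1}\int_0^1g'(r)^2dr$. Then $k\to\infty$ and $\delta\to0$, and we take $n$ so large that $\delta\le1$. We may assume that $a$, $\sigma$ and $\rho$ are bounded by a constant. Indeed, clipping them at $\pm m$ preserves Assumption~\ref{ass:A} and, by local boundedness, leaves both sides of \eqref{eq:LLN} unchanged for all $n$ on an event whose probability tends to $1$ as $m\to\infty$. The process $\rho$ is then $L^2$-continuous.

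The symbol $\lesssim$ denotes an inequality up to a deterministic constant that depends neither on $n$ nor on the time variables. We write $\|\cdot\|_{L^p}$ for the norm of $L^p(\Omega)$ and $\|\cdot\|$ for that of $L^2(\R)$, and we equip $\Omega_T=\Omega\times[0,T]$ with the measure $\P\otimes dt$.

For $t\in[0,T]$, define the grid points and weights
\[
t_j=\frac{\lfloor nt\rfloor+j}{n}\quad(0\le j\le k),\qquad
b_j=-\delta^{-H}\Delta g^n_{j+1}\quad(0\le j<k).
\]
Note that $|t_j-t|\le\delta$. From now on, sums over $j$ run from $0$ to $k-1$. Since $|\Delta g^n_j|\lesssim1/k$, $k\sum_j(\Delta g^n_{j+1})^2\to\int_0^1g'(r)^2dr$ and $\delta^{-2H}/k=n^{2H}/k^{2H+1}\to\Theta^{2H+1}$, we have
\begin{equation}\label{eq:b}
\sum_jb_j=0,\qquad\sum_jb_j^2\to\gamma,\qquad\max_j|b_j|\to0,
\end{equation}
where the first identity comes from $g(0)=g(1)$. Summing by parts in $\overline Y(g)^n_i$ with $i=\lfloor nt\rfloor+1$, we get
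\begin{equation}\label{eq:V}
V(g)^{n,f}_T(Y)=\int_0^{\lfloor nT\rfloor/n}f(\xi^n_t,\zeta^n_t)\,dt,\qquad
\xi^n_t=\sum_jb_jY_{t_j},\quad\zeta^n_t=\sum_jb_j^2(Y_{t_{j+1}}-Y_{t_j})^2 .
\end{equation}

Besides its homogeneity, we need one property of $h$: the functions $e_x(r)=h(x-r)-h(-r)$ satisfy
\begin{equation}\label{eq:MVN}
\|e_x-e_y\|=|x-y|^H,\qquad x,y\in\R .
\end{equation}
Up to a constant factor, this is a change of variables, and $K_H$ is the Mandelbrot--Van Ness normalization that makes the factor $1$; see \cite[Theorem~1.3.1]{Mishura08}. For $p\ge2$, the Burkholder--Davis--Gundy (BDG) inequality and \eqref{eq:MVN} give
\begin{equation}\label{eq:BDG}
\bigg\|\int_0^\infty\varphi(s)\sigma_s\,dB_s\bigg\|_{L^p}\lesssim\|\varphi\|\quad\text{for }\varphi\in L^2(\R),\qquad
\|X_{t_{j+1}}-X_{t_j}\|_{L^p}\lesssim n^{-H}.
\end{equation}

Our first lemma expresses the pre-averaged signal through shifts and dilations of a single square-integrable function.

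\begin{lemma}\label{lem:kernel}
There is $\phi\in L^2(\R)$ with $\|\phi\|^2=\eta(g)$ such that the variables
\[
U^n_t=\int_0^\infty\phi^n_t(s)\sigma_s\,dB_s+\sum_jb_j\rho_{t_j}Z_{t_j},\qquad
\phi^n_t(s)=\delta^{-1/2}\phi\Big(\frac{s-t}\delta\Big),
\]
satisfy $\|\xi^n_t-U^n_t\|_{L^p}\lesssim\delta^{1-H}+k^{-H}$ for every $p\ge2$.
\end{lemma}

\begin{proof}
By \eqref{eq:MVN}, $x\mapsto e_x$ is continuous in $L^2(\R)$, so we can define $\phi=-\int_0^1g'(x)e_x\,dx$ in that space. Polarization gives $\langle e_x,e_y\rangle=\frac12(|x|^{2H}+|y|^{2H}-|x-y|^{2H})$. As $\int_0^1g'(x)dx=0$, it follows that $\|\phi\|^2=\eta(g)$.

Since $\sum_jb_j=0$, the initial value and the drift contribute $\sum_jb_j\int_t^{t_j}a_s\,ds=O(\delta^{1-H})$ to $\xi^n_t$. The stochastic integral in \eqref{eq:X} contributes the integral against $\sigma_s\,dB_s$ of
\[
\sum_jb_jh(t_j-s)=\delta^{-1/2}\sum_j\delta^Hb_j\,e_{x_j}\Big(\frac{s-t}\delta\Big),\qquad x_j=\frac{t_j-t}\delta,
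\]
where we used the homogeneity of $h$ and again $\sum_jb_j=0$. Because $|x_j-j/k|\le1/k$,
\[
\bigg\|\sum_j\delta^Hb_je_{x_j}-\phi\bigg\|
=\bigg\|\sum_j\int_{j/k}^{(j+1)/k}g'(x)(e_x-e_{x_j})\,dx\bigg\|\lesssim k^{-H}.
\]
The rescaling $\phi\mapsto\phi^n_t$ preserves the norm, so \eqref{eq:BDG} completes the proof.
\end{proof}

The stochastic integral in $U^n_t$ is $L^2$-continuous in $t$, and we fix a jointly measurable version. The quadratic variation that goes with $U^n_t$ is
\[
Q^n_t=\int_0^\infty\phi^n_t(s)^2\sigma_s^2\,ds+\sum_jb_j^2\rho_{t_j}^2\lesssim1 .
\]
We now identify its limit, along with that of the second argument of $f$.

\begin{lemma}\label{lem:lim}
For every $p\ge2$, we have $\|\xi^n_t\|_{L^p}+\|\zeta^n_t\|_{L^p}\lesssim1$. Moreover,
\[
Q^n\to\eta(g)\sigma^2+\gamma\rho^2\qquad\text{and}\qquad\zeta^n\to2\gamma\rho^2\qquad\text{in }L^1(\Omega_T).
\]
\end{lemma}

\begin{proof}
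The terms $b_j\rho_{t_j}Z_{t_j}$ are martingale differences, so the BDG and Minkowski inequalities give $\|\sum_jb_j\rho_{t_j}Z_{t_j}\|_{L^p}^2\lesssim\sum_jb_j^2\lesssim1$. Together with \eqref{eq:BDG} and Lemma~\ref{lem:kernel}, this bounds $\xi^n_t$. Also, $\|\zeta^n_t\|_{L^p}\le\sum_jb_j^2\|Y_{t_{j+1}}-Y_{t_j}\|^2_{L^{2p}}\lesssim1$.

Put $\sigma_s=0$ for $s<0$. The $L^1(\Omega_T)$-distance between the first term of $Q^n$ and $\eta(g)\sigma^2$ is at most
\[
\E\bigg[\int_\R\phi(r)^2\int_0^T|\sigma^2_{t+\delta r}-\sigma^2_t|\,dt\,dr\bigg].
\]
This tends to $0$ by the continuity of translations in $L^1_{\rm loc}(\R)$ and dominated convergence. The second term converges to $\gamma\rho^2$ by \eqref{eq:b}, because $\epsilon_n=\sup_{t\le T}\max_{j\le k}\|\rho_{t_j}-\rho_t\|_{L^2}\to0$.

Finally, let $D_j=Z_{t_{j+1}}-Z_{t_j}$. By \eqref{eq:BDG}, $\|Y_{t_{j+1}}-Y_{t_j}-\rho_tD_j\|_{L^2}\lesssim n^{-H}+\epsilon_n$, so the Cauchy--Schwarz inequality yields
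\[
\bigg\|\zeta^n_t-\rho_t^2\sum_jb_j^2D_j^2\bigg\|_{L^1}\lesssim n^{-H}+\epsilon_n .
\]
The sum $\sum_jb_j^2D_j^2$ has mean $2\sum_jb_j^2\to2\gamma$. Its variance is $\lesssim\sum_jb_j^4\to0$, since $D_j$ and $D_l$ are independent for $|j-l|\ge2$.
\end{proof}

The Gaussian law enters through the next lemma.

\begin{lemma}\label{lem:exp}
Let $\varphi\in L^2(\R)$ and let $(\beta_l)_{l\ge0}$ be a finitely supported sequence, both real and deterministic, with $\|\varphi\|^2+\sum_l\beta_l^2\le L$. Define
\[
U=\int_0^\infty\varphi(s)\sigma_s\,dB_s+\sum_l\beta_l\rho_{l/n}Z_{l/n},\qquad
Q=\int_0^\infty\varphi(s)^2\sigma_s^2\,ds+\sum_l\beta_l^2\rho_{l/n}^2 .
\]
Then $|\E[e^{\ii U+Q/2}]-1|\lesssim\sum_l|\beta_l|^3$, where the constant depends on $\varphi$ and $\beta$ only through $L$.
\end{lemma}

\begin{proof}
The first two moments of $Z_t$ are those of a standard normal variable, so Taylor's formula gives $|\E[e^{\ii xZ_t}]-e^{-x^2/2}|\lesssim|x|^3$ uniformly in $x\in\R$. By independence and the inequality $|\prod z_l-\prod z_l'|\le\sum|z_l-z'_l|$ for numbers in the closed unit disk,
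\[
\Big|\E\big[e^{\ii\sum_l\beta_l\rho_{l/n}Z_{l/n}}\bigm|\calf\big]-e^{-\frac12\sum_l\beta_l^2\rho_{l/n}^2}\Big|\lesssim\sum_l|\beta_l|^3 .
\]
The remaining factor of $e^{\ii U+Q/2}$ is bounded and $\calf$-measurable. Therefore,
\[
\E[e^{\ii U+Q/2}]=\E\bigg[\exp\bigg(\ii\int_0^\infty\varphi(s)\sigma_s\,dB_s+\frac12\int_0^\infty\varphi(s)^2\sigma_s^2\,ds\bigg)\bigg]+O\bigg(\sum_l|\beta_l|^3\bigg).
\]
By It\^o's formula, the exponential on the right is the terminal value of a local martingale starting at $1$. This local martingale is bounded, so the expectation equals $1$.
\end{proof}

We can now carry out the covariance computation described in the introduction.

\begin{prop}\label{prop:M}
Fix $u\in\R$ and let $M^n_t=\exp(\ii uU^n_t+\frac12u^2Q^n_t)$. Then $|M^n_t|\lesssim1$ and, for every complex-valued $\psi\in L^1(\Omega_T)$,
\[
\int_0^T\psi_t(M^n_t-1)\,dt\to0\qquad\text{in }L^1(\Omega).
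\]
\end{prop}

\begin{proof}
The bound follows from $Q^n_t\lesssim1$. By \eqref{eq:b}, $\sum_j|b_j|^3\to0$, so Lemma~\ref{lem:exp} with $U=uU^n_t$ shows that $\E[M^n_t]\to1$.

Now fix $s\ne t$ and apply the same lemma to $U=u(U^n_s-U^n_t)$. Once $2\delta<|t-s|$, no noise variable occurs in both $U^n_s$ and $U^n_t$, and hence
\[
Q=u^2(Q^n_s+Q^n_t-2C_n),\qquad M^n_s(M^n_t)^*=e^{\ii U+Q/2}e^{u^2C_n},\qquad
C_n=\int_0^\infty\phi^n_s(r)\phi^n_t(r)\sigma_r^2\,dr .
\]
With $d=(t-s)/\delta$, at least one of $|r|$ and $|r+d|$ is $\ge|d|/2$ for each $r$. The Cauchy--Schwarz inequality thus gives the deterministic bound
\[
|C_n|\lesssim\int_\R|\phi(r)\phi(r+d)|\,dr\le2\|\phi\|\bigg(\int_{|r|\ge|d|/2}\phi(r)^2\,dr\bigg)^{1/2}\to0 .
\]
It follows that $\E[M^n_s(M^n_t)^*]\to1$. By bounded convergence, for every interval $I\subseteq[0,T]$,
\[
\E\bigg[\bigg|\int_I(M^n_t-1)\,dt\bigg|^2\bigg]=\int_I\int_I\E\big[(M^n_s-1)(M^n_t-1)^*\big]\,ds\,dt\to0 .
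\]
This proves the claim for $\psi=\mathbf 1_{E\times I}$ with $E\in\calf'$. Such functions span a dense subspace of $L^1(\Omega_T)$, and $M^n$ is uniformly bounded, so the claim holds for all $\psi$.
\end{proof}

It remains to choose $\psi$ and to pass from exponentials to general test functions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For continuous, possibly complex-valued $f$ of polynomial growth, let
\[
J_n(f)=\int_0^T\Big\{f(\xi^n_t,\zeta^n_t)-\mu_f\big(\eta(g)\sigma_t^2,\gamma\rho_t^2\big)\Big\}\,dt .
\]
By \eqref{eq:V} and Lemma~\ref{lem:lim}, this differs from $V(g)^{n,f}_T(Y)-V(g)^f_T(Y)$ by $O(1/n)$ in $L^1(\Omega)$. So it suffices to show that $\E[|J_n(f)|]\to0$.

First let $f(x,y)=e^{\ii ux+\ii vy}$ with $u,v\in\R$. Then $f(\xi^n_t,\zeta^n_t)=\psi^n_tM^n_t$ and $\mu_f(\eta(g)\sigma_t^2,\gamma\rho_t^2)=\psi_t$, where
\begin{align*}
\psi^n_t&=\exp\big(\ii u(\xi^n_t-U^n_t)-\tfrac12u^2Q^n_t+\ii v\zeta^n_t\big),\\
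\psi_t&=\exp\big(-\tfrac12u^2(\eta(g)\sigma_t^2+\gamma\rho_t^2)+2\ii v\gamma\rho_t^2\big).
\end{align*}
The exponential function is $1$-Lipschitz on $\{\operatorname{Re}z\le0\}$, so $\psi^n\to\psi$ in $L^1(\Omega_T)$ by Lemmas~\ref{lem:kernel} and~\ref{lem:lim}. Proposition~\ref{prop:M} now yields
\[
J_n(f)=\int_0^T(\psi^n_t-\psi_t)M^n_t\,dt+\int_0^T\psi_t(M^n_t-1)\,dt\to0\qquad\text{in }L^1(\Omega).
\]
By linearity, the same holds for all trigonometric polynomials.

Now let $f$ be continuous with $|f(z)|\lesssim1+|z|^q$ for some $q\ge1$, and let $R\ge1$. Denote by $\Lambda$ the $4R$-periodic function with $\Lambda(x)=x$ on $[-R,R]$ and $\Lambda(x)=2R-x$ on $[R,3R]$. Then $f_R(x,y)=f(\Lambda(x),\Lambda(y))$ is continuous and periodic in both variables, so Weierstrass' theorem provides a trigonometric polynomial $P$ with $|f_R-P|\le1/R$ on $\R^2$. Since $f_R=f$ on $[-R,R]^2$ and $|\Lambda(x)|\le|x|$,
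\[
|f(z)-P(z)|\lesssim\frac1R+(1+|z|^q)\mathbf 1_{\{|z|>R\}}\lesssim\frac{1+|z|^{q+1}}R,
\]
with constants independent of $R$ and $z$. The moment bounds of Lemma~\ref{lem:lim} and the boundedness of $\sigma$ and $\rho$ then imply $\E[|J_n(f-P)|]\lesssim1/R$. Hence $\limsup_n\E[|J_n(f)|]\lesssim1/R$, and we conclude by letting $R\to\infty$.
\end{proof}

\end{document}
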